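\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Ob}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\title{\bf Limits of the observability test for the Schr\"odinger bridge problem with incomplete information: a classification of sensors and an undecidability result}
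\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Schr\"odinger bridge problem with partial observations and unknown initial mass can have several optimal solutions. Mascherpa, Moln\"o, Kalles{\o}e and Karlsson showed that, when each sensor reads a single state, observability of the prior Markov chain guarantees uniqueness for all regular data. We determine how far this test extends. Apart from one explicit family of corank one, it is valid for all time-varying priors exactly when the observation matrix is equivalent to single-state sensors, with or without a reading of the total mass. When a sensor may also read the sum of two states, deciding uniqueness for all regular data is coNP-hard at horizon two. Deciding whether it holds at some horizon is undecidable, even with ten sensors, and the shortest such horizon has no computable bound. These lower bounds hold for positive, time-invariant and observable priors, with the number of states part of the input. A water network with four pipes illustrates the failure of the test.
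\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the evolution of a population that matches given observations and is closest, in relative entropy, to a prior Markov model \cite{pavon}. In estimation problems, one often observes only a few linear functions of each marginal. Such measurements have been used in optimal transport for sensor fusion \cite{elvander}. Bridges with aggregate or partial readings were studied in \cite{haasler,water23}, with the initial distribution assumed known.

Mascherpa, Moln\"o, Kalles{\o}e and Karlsson \cite{source} removed this assumption in order to locate a contamination source in a water network. Their problem is convex but not strictly convex, and two optimal solutions may indicate different sources. They prove that the optimum is unique, for all data satisfying a regularity condition, whenever the prior is observable \cite[Cor.~1]{source}. The optimal dynamics depend on the data, but they turn out to have the same unobservable subspace as the prior \cite[Prop.~2]{source}. One rank computation therefore certifies a sensor layout before any measurement is made, and \cite{source} suggests studying sensor placement in this way. By comparison, the uniqueness criterion for the related problem in \cite{convex} involves an optimal solution.

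Each sensor in \cite{source} reads one state. The optimization problem and the observability matrix make sense for any linear sensors, for instance a composite sample drawn from two pipes. We ask for which sensors the test remains valid, and whether another test can replace it for the rest.

The closest decidability results concern switched and hybrid systems. Observability along every switching sequence is decidable for finitely many modes \cite{babaali}, as is observability under data losses generated by an automaton \cite{jungers}. Controllability and stability are undecidable for simple classes of piecewise linear systems \cite{bt,bbkt}. We borrow the encoding of a Turing machine tape by real numbers from \cite{kcg}, and the use of Hooper's theorem \cite{hooper} from \cite{bbkt}. In our problem the prior is a single linear time-invariant system, and the computation is carried out by the Lagrange multipliers of a convex program.

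We prove three results.
\begin{enumerate}
\item We classify all real observation matrices for which observability implies uniqueness, for every time-varying prior and all regular data (Theorem~\ref{thm:class}). Outside one family of corank one, the result of \cite{source} extends only to an additional reading of the total mass.
\item If each sensor reads one state or the sum of two states, deciding uniqueness for all regular data is coNP-hard at horizon two (Theorem~\ref{thm:conp}).
\item With five sensors of each of these kinds, it is undecidable whether some horizon gives uniqueness for all regular data, and the shortest such horizon has no computable bound (Theorem~\ref{thm:undec} and Corollary~\ref{cor:undec}).
\end{enumerate}
In the last two results the prior is positive, time-invariant and observable, and the number $n$ of states is part of the input. For such a prior with single-state sensors, horizon $n-1$ always suffices.

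Section~\ref{sec:back} recalls the model. Section~\ref{sec:prop} contains the classification and Section~\ref{sec:complex} the lower bounds. Section~\ref{sec:water} gives a water network example and discusses the scope of the results, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Notation}
The operations $\odot$, $\oslash$, $\exp$ and $\log$ act entrywise. We write $\one$ for the all-ones vector and $e_i$ for the standard basis vectors. For $U\subseteq\{1,\dots,n\}$, let $\R^U$ be the space of vectors in $\R^n$ supported in $U$, and let $\R^U_0=\{z\in\R^U:\one^\top z=0\}$. Stochastic means row-stochastic, and a matrix is positive if all its entries are. The Kullback--Leibler divergence is $\D(p\,|\,q)=\sum_i(p_i\log(p_i/q_i)-p_i+q_i)$, with $0\log0=0$.

\subsection{The Schr\"odinger bridge problem with partial observations}
A \emph{prior} with horizon $T\ge1$ is a sequence $A=(A_0,\dots,A_{T-1})$ of stochastic $n\times n$ matrices. A single matrix is identified with a constant sequence. A \emph{flow} is a sequence of matrices $M_t\ge0$ with $\supp M_t\subseteq\supp A_t$ and with marginals $\mu_0,\dots,\mu_T$ such that
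\[
M_t\one=\mu_t,\qquad M_t^\top\one=\mu_{t+1},\qquad t=0,\dots,T-1.
\]
Given $C\in\R^{k\times n}$ and data $\rho_0,\dots,\rho_T\in\R^k$, the problem is
\begin{equation}\label{eq:primal}
\begin{aligned}
\min_{M\text{ a flow}}\quad&F_A(M):=\sum_{t=0}^{T-1}\D\big(M_t\,|\,\diag(M_t\one)A_t\big)\\
\text{subject to}\quad&C\mu_t=\rho_t,\qquad t=0,\dots,T.
\end{aligned}
\end{equation}
Following \cite{source}, we call the data \emph{regular} if some feasible flow has $\supp M_t=\supp A_t$ for all $t$.

Let $\Ob(A)$ be the matrix with block rows $CA_{t-1}^\top\cdots A_0^\top$, $t=0,\dots,T$. The pair $(A,C)$ is \emph{observable} if $\ker\Ob(A)=\{0\}$. In that case \eqref{eq:primal} has a minimizer whenever it is feasible. Indeed, $F_A(M)+\sum_t\|C\mu_t\|$ is continuous and positively homogeneous on the cone of flows, and vanishes only at $M=0$. Its sublevel sets are therefore compact.

A row $e_i^\top$ of $C$ is a \emph{point sensor}, and a row $(e_i+e_j)^\top$ with $i\ne j$ is a \emph{pair sensor}. Sensors are \emph{disjoint} if their supports are. The setting of \cite{source} is that of point sensors.

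\section{Problem Formulation and Properties}\label{sec:prop}

We study the following property of a prior and a sensor layout.

\begin{definition}
The pair $(A,C)$ is \emph{determinate} if \eqref{eq:primal} has exactly one minimizer for all regular data.
\end{definition}

\subsection{Duality}
Let $\lambda_0,\dots,\lambda_T\in\R^k$ and $u_t=\exp(C^\top\lambda_t)$. Let $w_0,\dots,w_T$ be positive vectors with $w_0=\one$ and $w_T=u_T$. We call the sequence
\begin{equation}\label{eq:tilt}
B_t=\diag(u_t\oslash w_t)\,A_t\,\diag(w_{t+1}),\qquad t=0,\dots,T-1,
\end{equation}
a \emph{tilt} of $A$. Inverting $u_t$ and $w_t$ shows that $A$ is then a tilt of $B$. The first part of the next lemma is the optimality condition of \cite[Thm.~1]{source}. We repeat the argument because $C$ is now arbitrary.

\begin{lemma}\label{lem:dual}
(a) For regular data, there is a tilt $B$ such that every minimizer satisfies $M_t=\diag(\mu_t)B_t$. If two distinct minimizers have marginals $\mu_t$ and $\mu'_t$, then $f_t=(\mu_t-\mu'_t)\oslash w_t$ satisfies
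\begin{equation}\label{eq:diff}
f_0\ne0,\qquad f_{t+1}=A_t^\top(u_t\odot f_t)\quad(t<T),\qquad C(w_t\odot f_t)=0\quad(t\le T).
\end{equation}
(b) If $B$ is a stochastic tilt of $A$, every flow of the form $M_t=\diag(\mu_t)B_t$ is optimal for its own readings. If moreover $(B,C)$ is unobservable and no $A_t$ has a zero column, then some regular data have infinitely many minimizers.
\end{lemma}

\begin{proof}
Attach multipliers $\lambda_t$ to the observations and $\log w_t$ to the constraints $M_t\one=M_{t-1}^\top\one$. The Lagrangian equals
\begin{equation}\label{eq:lagr}
\sum_{t=0}^T\lambda_t^\top\rho_t+\sum_{t,i,j}(M_t)_{ij}\log\frac{(M_t)_{ij}}{(M_t\one)_i(B_t)_{ij}}.
\end{equation}

(a) The constraints are affine, $F_A\ge0$ is convex, and regularity provides a feasible point in the relative interior of its domain. By \cite[Thms.~28.1 and 28.2]{rock}, there are multipliers for which every optimal flow minimizes \eqref{eq:lagr} over that domain. Let $m$ and $b$ be corresponding rows of $M_t$ and $B_t$, with sums $\bar m$ and $\bar b$. Their contribution is $\D(m\,|\,\bar m b/\bar b)-\bar m\log\bar b$. This is bounded below only if $\bar b\le1$. Its minimum is then zero, and is attained at $m\ne0$ only if $\bar b=1$ and $m=\bar m b$. Hence $M_t=\diag(\mu_t)B_t$. It follows that $\mu_{t+1}=B_t^\top\mu_t$ and that $\mu_0$ determines the minimizer, which gives \eqref{eq:diff}.

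(b) On the feasible set, \eqref{eq:lagr} shows that $F_A=F_B+\sum_t\lambda_t^\top\rho_t$. We have $F_B\ge0$, with equality for the flows in question. For the last claim, take $\mu_0=\one+\tau z$ with $0\ne z\in\ker\Ob(B)$ and $|\tau|$ small. The readings do not depend on $\tau$. They are regular because all marginals are positive.
\end{proof}

\subsection{Uniqueness}

\begin{theorem}[Classification of sensors]\label{thm:class}
Let $C\in\R^{k\times n}$ and $K=\ker C$. Observability of $(A,C)$ implies determinacy, for all horizons and all priors $A$, if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $K=\R^U$ for some $U$;
\item[(ii)] $K=\R^U_0$ for some $U$;
\item[(iii)] $K=\Span\{z\}$, where $\one^\top z\ne0$ and $z$ has at most one negative entry.
\end{enumerate}
For every other $C$, there are an observable prior with $T<3n$ and regular data for which \eqref{eq:primal} has infinitely many minimizers. This prior can be taken positive if $\rank C\le n-2$.
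\end{theorem}

In case (i), $C$ has the same row space as point sensors on the complement of $U$. In case (ii), the total mass is read as well.

\begin{proof}
We prove sufficiency here, and the remaining claims in Appendix~\ref{app:class}. Suppose that some regular data have two minimizers $M\ne M'$, and let $z_t=\mu_t-\mu'_t\in K$. We show that $z_0\in\ker\Ob(A)$.

In cases (i) and (ii), $f_t$ is supported in $U$ and $u_t$ is constant on $U$. By \eqref{eq:diff}, the vector $A_{t-1}^\top\cdots A_0^\top z_0$ is a multiple of $f_t$, so it is supported in $U$. It also has the same sum as $z_0$. Thus it lies in $K$ for every $t$.

In case (iii), conservation of mass gives $z_t=z_0$ for all $t$. After exchanging $M$ and $M'$ if necessary, $z:=z_0$ has at most one negative entry. Each row of $B_t$ indexed by $\supp z$ carries mass in $M$ or $M'$, and so sums to one. Since $B_t^\top z=z$,
\[
\sum_j\Big|\sum_i(B_t)_{ij}z_i\Big|=\|z\|_1=\sum_j\sum_i(B_t)_{ij}|z_i|.
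\]
Hence $z_j$ has the sign of $z_i$ whenever $(B_t)_{ij}z_i\ne0$. If $z_i<0$, row $i$ of $B_t$ is therefore $e_i^\top$. So is row $i$ of $A_t$, which has the same support. Consequently, every term in
\[
0=F_A(M)-F_A(M')=\sum_{t,i}z_i\,\D\big(e_i^\top B_t\,|\,e_i^\top A_t\big)
\]
is nonnegative. The rows of $A_t$ and $B_t$ thus agree on $\supp z$, and $A_t^\top z=z\in K$ for all $t$.
\end{proof}

\begin{corollary}\label{cor:pools}
Let the rows of $C$ be indicators of disjoint nonempty sets of states. Observability implies determinacy for all priors if and only if either all the sets are singletons, or exactly one is not and the sets cover all states.
\end{corollary}

\begin{proof}
The kernel is the direct sum of the spaces $\R^S_0$ over the sets $S$, and of $\R^W$, where $W$ is the set of uncovered states. If some $S$ is not a singleton, cases (i) and (iii) are excluded. Case (ii) then holds exactly when all other summands are zero.
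\end{proof}

\begin{remark}\label{rem:one}
For any $C$ as in Corollary~\ref{cor:pools}, observability implies determinacy when $T=1$. Indeed, $K$ is invariant under entrywise multiplication and division by $u_t$, so \eqref{eq:diff} gives $u_0\odot f_0\in\ker\Ob(A)$.
\end{remark}

\section{Complexity of deciding uniqueness}\label{sec:complex}

A signed perturbation with opposite values on the two states of a pair sensor passes that sensor undetected. By \eqref{eq:diff}, it is multiplied on the way by a positive factor that depends on the data. We use these factors as control inputs.

\subsection{Realization of systems with positive gains}

A \emph{gain system} consists of a rational $N\times N$ matrix $G$, an integer $r\le N$ and a set $Z\subseteq\{r+1,\dots,N\}$ of test coordinates. Its trajectories satisfy
\[
y_{t+1}=G\,\Delta(g_t)\,y_t,\qquad\Delta(g)=\diag(g_1,\dots,g_r,1,\dots,1),
\]
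for some gains $g_t\in\R^r_{>0}$. A trajectory $y_0,\dots,y_T$ is \emph{silent of length $T$} if $y_0\ne0$ and every $y_t$ vanishes on $Z$.

\begin{proposition}\label{prop:lift}
From a gain system, one can compute in polynomial time a positive rational stochastic matrix $A$ of order $n=N+r+2$, and a matrix $C$ of $r$ pair sensors and $|Z|+1$ point sensors, all disjoint, such that the following hold at each horizon $T\ge1$.
\begin{enumerate}
\item[(a)] If some regular data have two minimizers, there is a silent trajectory of length $T$.
\item[(b)] If $(A,C)$ is unobservable, there is a silent trajectory of length $T$ with all gains equal to one.
\item[(c)] If there is a silent trajectory of length $T$ with all gains in $(0,1]$, some regular data have infinitely many minimizers.
\end{enumerate}
\end{proposition}

\begin{proof}
Define $E:\R^N\to\R^n$ by
\[
Ey=\Big(y_1,\dots,y_N,\ -y_1,\dots,-y_r,\ -\sum_{i>r}y_i,\ 0\Big)^\top,
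\]
and let $R:\R^n\to\R^N$ extract the first $N$ coordinates. Then $RE=I$ and $\one^\top E=0$. Set
\[
A^\top=\tfrac1n\one\one^\top+\eps\,EGR,\qquad\eps^{-1}=n\big(1+\max_{i,j}|(EGR)_{ij}|\big).
\]
The matrix $A$ is positive and stochastic. Place pair sensors on $\{j,N+j\}$ for $j\le r$, and point sensors on $Z\cup\{n\}$.

(a) Let $f_t$ satisfy \eqref{eq:diff}. Each $f_t$ vanishes on $Z\cup\{n\}$. Since $(f_{t+1})_n=\one^\top(u_t\odot f_t)/n$, we get
\[
\one^\top(u_t\odot f_t)=0,\qquad f_{t+1}=\eps EGR(u_t\odot f_t),\qquad t<T.
\]
Let $g_t$ consist of the first $r$ entries of $u_t$. As $u_t$ equals one on states without a sensor, $R(u_t\odot f_t)=\Delta(g_t)Rf_t$. Thus $y_t=\eps^{-t}Rf_t$ is a trajectory that vanishes on $Z$. If $y_0=0$, then $Cf_0=0$ leaves only the entry $n-1$ of $f_0$, and $\one^\top(u_0\odot f_0)=0$ makes that entry zero too. Hence $y_0\ne0$.

(b) Apply the same argument with $u_t=w_t=\one$.

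(c) Replacing $y_0$ by $\Delta(g_0)y_0$, we may assume $g_0=\one$. Put also $g_T=\one$. Define $u_t$ by
\[
(u_t)_j=(u_t)_{N+j}=g_{t,j}\quad(j\le r),\qquad(u_t)_n=1+2\sum_{j\le r}(1-g_{t,j}),
\]
with all other entries equal to one. Then $u_t>0$, $u_0=\one$, and $\log u_t$ lies in the range of $C^\top$. Moreover, $\one^\top u_t=n$ and $E^\top u_t=0$, so $Au_t=\one$. The choice $w_t=u_t$ therefore gives the stochastic tilt $B_t=A\diag(u_{t+1})$. The vectors $z_t=\eps^tE\Delta(g_t)y_t$ satisfy $z_0\ne0$, $Cz_t=0$ and
\[
B_t^\top z_t=\eps^{t+1}u_{t+1}\odot Ey_{t+1}=z_{t+1}.
\]
So $(B,C)$ is unobservable, and Lemma~\ref{lem:dual}(b) applies.
\end{proof}

\subsection{Horizon two}

A gain followed by a test imposes an equation $a=gb$ with $g>0$. This says that $a$ and $b$ have the same sign in $\{-,0,+\}$. Sign conditions of this kind also occur in the P-matrix problem, which is coNP-complete \cite{coxson}. Here they give hardness at the first horizon not covered by Remark~\ref{rem:one}.

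\begin{theorem}\label{thm:conp}
Deciding determinacy at horizon $T=2$ is coNP-hard, even if $A$ is a positive rational matrix, $C$ consists of disjoint point and pair sensors, and $(A,C)$ is observable at that horizon.
\end{theorem}

\begin{proof}
The partition problem asks whether given positive integers $\gamma_1,\dots,\gamma_m$ admit signs $\sigma_i=\pm1$ with $\sum_i\gamma_i\sigma_i=0$. It is NP-complete \cite{karp}. Let $\delta=1/(2\sum_i\gamma_i)$ and $\Gamma=3/\delta$. Consider the following $2m+1$ pairs $(a_j,b_j)$ of linear forms in $x=(c,x_1,\dots,x_m)$:
\begin{gather*}
\big((1+\delta)c+x_i,\ (1+\delta)c-x_i\big),\qquad\big(x_i-(1-\delta)c,\ x_i+(1-\delta)c\big),\qquad i=1,\dots,m,\\
\Big(c+2\sum_i\gamma_ix_i,\ c-2\sum_i\gamma_ix_i\Big).
\end{gather*}
Take the gain system with state $(\xi_t,\zeta_t,x)$, gains on $\xi$, tests on $\zeta$, constant $x$, and
\[
\xi_{t+1,j}=\Gamma b_j(x),\qquad\zeta_{t+1,j}=g_{t,j}\xi_{t,j}-a_j(x).
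\]
A silent trajectory of length two has $\zeta_0=0$ and $a_j(x)=g_{0,j}\xi_{0,j}=\Gamma g_{1,j}b_j(x)$. In particular $x\ne0$, and the two forms in each pair have the same sign.

If $c=0$, the pairs of the first kind force $x=0$. We may thus scale the trajectory so that $c=1$. The sign conditions become
\[
1-\delta<|x_i|<1+\delta,\qquad\Big|\sum_i\gamma_ix_i\Big|<\tfrac12.
\]
The signs $\sigma_i$ of the $x_i$ then satisfy $|\sum_i\gamma_i\sigma_i|<1$, so they solve the partition problem. The gains cannot all be one. For if $a_j=\Gamma b_j$ with $\Gamma>1$, the first kind of pair requires $x_i>0$ and the second requires $x_i<0$.

Conversely, a solution $\sigma$ gives $x=(1,\sigma)$. For this $x$, the numbers $a_j(x)$ and $b_j(x)$ have the same sign and moduli in $[\delta,3]$. With $\zeta_0=0$, $g_0=\one$ and $\xi_{0,j}=a_j(x)$, we obtain a silent trajectory with gains in $(0,1]$. The pair $(A,C)$ of Proposition~\ref{prop:lift} is therefore observable, and it is determinate exactly when the partition problem has no solution.
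\end{proof}

\subsection{Free horizon}

A Turing machine is \emph{immortal} if it runs forever from some configuration, where the state and the entire infinite tape may be chosen freely. Otherwise it is \emph{mortal}. Hooper proved that immortality is undecidable \cite{hooper}.

\begin{theorem}\label{thm:undec}
From a Turing machine, one can compute a positive rational stochastic matrix $A$, and a matrix $C$ of five pair sensors and five point sensors, all disjoint, such that:
\begin{enumerate}
\item[(a)] $(A,C)$ is observable at every horizon $T\ge n-1$;
\item[(b)] if the machine is immortal, then at every horizon some regular data have infinitely many minimizers;
\item[(c)] if the machine is mortal, then $(A,C)$ is determinate at all sufficiently large horizons.
\end{enumerate}
\end{theorem}

We first express immortality by constraints that keep affine functions out of an interval. The gap between the two intervals below is what will keep the gains bounded.

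\begin{lemma}\label{lem:tm}
From a Turing machine, one can compute positive integers $d,m$ and rational affine functions $\ell_1,\dots,\ell_m$ on $\R^d\times\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] If the machine is immortal, some sequence $\eta_0,\eta_1,\dots$ in $[0,1]^d$ has $\ell_j(\eta_i,\eta_{i+1})\notin(-3,0)$ for all $i,j$.
\item[(b)] If some sequence in $[0,1]^d$ has $\ell_j(\eta_i,\eta_{i+1})\notin(-2,0)$ for all $i,j$, the machine is immortal.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tm}.
\end{proof}

We will write the vectors $\eta_i$ into one scalar sequence, so that a periodic clock lets a single test check $\ell_1,\dots,\ell_m$ in turn. All constraints are imposed up to a tolerance that decays geometrically. Exact constraints are recovered in a limit of long trajectories.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
\emph{Step 1: one scalar sequence.} Let $p=(m+1)d$ and $L=2p-1$. Define $h_1,\dots,h_L$ by
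\[
\ell_j(\eta,\eta')=\ell_j(0,0)+\sum_{e=0}^{d-1}\big(h_{jd+e}\,\eta(e)+h_{p+jd+e}\,\eta'(e)\big),\qquad j=1,\dots,m,
\]
and set the remaining $h_i$ to zero. Define two $p$-periodic functions on $\mathbb Z$. The function $\omega$ equals one on the residues $0,\dots,d-1$ and zero elsewhere. The function $\beta$ has $\beta(-jd)=\ell_j(0,0)$ for $j=1,\dots,m$, and equals $\sum_i|h_i|$ on the other residues.

Suppose that $0\le s_t\le\omega(t)$ for all $t$, and put $\eta_q=(s_{qp},\dots,s_{qp+d-1})$. Then
\begin{equation}\label{eq:serial}
\beta(t)+\sum_{i=1}^Lh_is_{t+i}\quad
\begin{cases}
=\ell_j(\eta_q,\eta_{q+1})&\text{if }t=qp-jd,\ 1\le j\le m,\\
\ge0&\text{for all other }t.
\end{cases}
\end{equation}
Indeed, in the first case $s_{t+i}$ can be nonzero only for $i=jd+e$ and $i=p+jd+e$, with $0\le e<d$.

\emph{Step 2: the gain system.} The vector
\[
x_t=(\delta_t;\ \kappa_t,\dots,\kappa_{t+p-1};\ s_t,\dots,s_{t+L})
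\]
holds a tolerance, a clock and a window of the scalar sequence. We impose $\delta_{t+1}=\delta_t/2$ and $\kappa_{t+p}=\kappa_t$, which also define $\delta_{-1}$ and $\kappa_{-1}$. Put
\[
c=\sum_{i=0}^{p-1}\kappa_{t+i},\qquad\tilde\omega_t=\sum_{i=0}^{p-1}\omega(-i)\kappa_{t+i},\qquad v_t=\sum_{i=0}^{p-1}\beta(-i)\kappa_{t+i}+\sum_{i=1}^Lh_is_{t+i}.
\]
The number $c$ does not depend on $t$. If $\kappa$ is the indicator of $p\mathbb Z$, then $\tilde\omega_t=\omega(t)$ and $v_t$ is the left side of \eqref{eq:serial}. Consider five pairs of linear forms:
\[
\begin{array}{c|l|l}
j&a_j(t)&b_j(t)\\\hline
1&\kappa_t+\delta_t&c-\delta_t\\
2&\kappa_t-\delta_t&\kappa_t-2c/3\\
3&\tilde\omega_{t+1}-s_{t+1}+\delta_t&2c+s_t\\
4&v_t+\delta_t&v_t+2c\\
5&s_{t+L+2}+\delta_t&c
\end{array}
\]
Each $b_j(t)$ is a fixed linear function of $x_t$, and so is $a_j(t-1)$ for $j\le4$. The state is $y_t=(\xi_t,\zeta_t,x_t)$, with gains on $\xi_t\in\R^5$ and tests on $\zeta_t\in\R^4$. We complete the dynamics by
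\[
\xi_{t+1,j}=3b_j(t),\qquad\zeta_{t+1,j}=g_{t,j}\xi_{t,j}-a_j(t-1)\quad(j\le4),\qquad s_{t+L+1}=g_{t,5}\xi_{t,5}-2\delta_t.
\]
A trajectory of length $T$ is silent exactly when $y_0\ne0$, $\zeta_0=0$ and, for $j=1,\dots,5$,
\begin{equation}\label{eq:rel}
a_j(-1)=g_{0,j}\xi_{0,j},\qquad a_j(t)=3g_{t+1,j}\,b_j(t),\quad0\le t\le T-2.
\end{equation}
We refer to the last equation as relation $j$. It implies that $a_j(t)$ and $b_j(t)$ have the same sign. Let $(A,C)$ be given by Proposition~\ref{prop:lift}. It has the required sensors and $n=3p+17$ states.

\emph{Step 3: a silent trajectory with $T\ge2p+2$ has $c\ne0$.} Suppose that $c=0$. If $\delta_0\ne0$, relation 1 gives each of $\kappa_0,\dots,\kappa_{p-1}$ the sign of $-\delta_0$, which contradicts $c=0$. So $\delta\equiv0$, and relation 1 gives $\kappa\equiv0$. Relation 5 gives $s_{L+2}=0$. Relation 3, used for $t=L+1,\dots,0$, then gives $s_{L+1}=\dots=s_0=0$. Thus $x_0=0$ and all $a_j(-1)$ vanish. By \eqref{eq:rel}, $\xi_0=0$, which contradicts $y_0\ne0$.

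\emph{Step 4: proof of (a).} Let $T\ge n-1\ge2p+2$, and suppose that a silent trajectory has all gains equal to one. Relation 1 reads $\kappa_t=3c-4\delta_t$. Comparing $t=0$ and $t=p$ gives $\delta\equiv0$. Summing over a period then gives $c=3pc$, contrary to Step 3. Now apply Proposition~\ref{prop:lift}(b).

\emph{Step 5: proof of (b).} Write the sequence of Lemma~\ref{lem:tm}(a) into $s$ as in Step 1. Let $\kappa$ be the indicator of $p\mathbb Z$, and let $\delta_t=2^{-t-1}$. Then $c=1$, and \eqref{eq:serial} gives $v_t\notin(-3,0)$ for $t\ge0$. Each ratio $a_j(t)/b_j(t)$ with $t\ge0$ lies in $(0,3]$:
\begin{itemize}
\item For $j=1,3,5$, we have $0<a_j(t)\le3/2$ and $b_j(t)\ge1/2$.
\item For $j=2$, the ratio is $3\delta_t/2$ or $3(1-\delta_t)$.
\item For $j=4$, it lies in $(0,1)$ if $v_t\ge0$, and equals $(|v_t|-\delta_t)/(|v_t|-2)\in(0,3]$ if $v_t\le-3$.
\end{itemize}
Take $\zeta_0=0$, $g_0=\one$, $\xi_{0,j}=a_j(-1)$ and $g_{t+1,j}=a_j(t)/(3b_j(t))$. This gives silent trajectories of every length with gains in $(0,1]$, and Proposition~\ref{prop:lift}(c) applies.

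\emph{Step 6: proof of (c).} Minimizers exist at large horizons by (a). By Proposition~\ref{prop:lift}(a), it suffices to show that the machine is immortal if there are silent trajectories of unbounded length. By Step 3, we may scale these trajectories so that $c=1$.

We first bound them. If $\delta_{p-1}\ge1$, relation 1 gives $\kappa_t<0$ for $0\le t<p$. If $\delta_{p-1}\le-1$, it gives $\kappa_t>1$ for these $t$. Both contradict $c=1$, so
\[
|\delta_t|<2^{p-1-t}.
\]
For $p\le t\le T-2$, relations 1 and 5 now give $\kappa_t>-\delta_t>-1$ and $s_{t+L+2}>-\delta_t>-1$. Since $\kappa$ is periodic with sum one, it is bounded in terms of $p$. For $p+L+2\le t\le T-2$ we have $b_3(t)>0$, so $s_{t+1}<\tilde\omega_{t+1}+\delta_t$. Thus $s_t$ is bounded on $p+L+3\le t\le T-1$, uniformly over the trajectories.

Move the time origin of each trajectory to $\lfloor T/2\rfloor$, and let $T\to\infty$ along a diagonal subsequence. The tolerances tend to zero, and $\kappa_t$ and $s_t$ converge for every $t\in\mathbb Z$. In the limit, $\kappa$ is $p$-periodic with sum one, and
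\[
\kappa_t\ge0,\qquad\kappa_t(\kappa_t-2/3)\ge0,\qquad0\le s_t\le\tilde\omega_t,\qquad v_t(v_t+2)\ge0.
\]
Every nonzero $\kappa_t$ is at least $2/3$, so there is exactly one in each period, and it equals one. After a shift of time, $\kappa$ is the indicator of $p\mathbb Z$. By \eqref{eq:serial}, the blocks $\eta_q$ of $s$ satisfy the hypothesis of Lemma~\ref{lem:tm}(b). Hence the machine is immortal.
\end{proof}

\begin{corollary}[Undecidability]\label{cor:undec}
Consider positive rational stochastic matrices $A$ of arbitrary order $n$, with five pair sensors and five point sensors, all disjoint, such that $(A,C)$ is observable at horizon $n-1$. No algorithm decides whether $(A,C)$ is determinate at some horizon. Moreover, no total computable function of $(A,C)$ bounds the least such horizon whenever one exists.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:undec} and Hooper's theorem. Suppose that $\psi$ is a computable bound, and apply it to the pair built from a machine. If the machine is mortal, Proposition~\ref{prop:lift}(c) shows that for some $T\le\psi(A,C)$ there is no silent trajectory of length $T$ with gains in $(0,1]$. If it is immortal, Step 5 provides one for every $T$. For fixed $T$, the existence of such a trajectory is a first-order statement over the reals, and is decidable \cite{tarski}. We could therefore decide immortality.
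\end{proof}

\section{Application to Water Networks}\label{sec:water}

\subsection{A network with one composite sample}

The observability test already fails for a small acyclic network in the pipe model of \cite{water23,source}.

\begin{example}[Two indistinguishable sources]\label{ex:water}
States $1,\dots,4$ are pipes, each renewing half of its volume per time step. States $5$ and $6$ are absorbing consumers. Pipe $1$ feeds pipe $3$ and consumer $6$ equally, and pipe $2$ feeds pipe $4$ and consumer $5$ equally. Pipes $3$ and $4$ end at consumers $5$ and $6$, respectively. There is a pair sensor on $\{3,4\}$ and a point sensor at each consumer. The prior $A$ and a second matrix $B$ are
\[
A=\frac14\begin{bmatrix}2&0&1&0&0&1\\0&2&0&1&1&0\\0&0&2&0&2&0\\0&0&0&2&0&2\\0&0&0&0&4&0\\0&0&0&0&0&4\end{bmatrix},\qquad
B=\frac18\begin{bmatrix}4&0&1&0&0&3\\0&4&0&1&3&0\\0&0&2&0&6&0\\0&0&0&2&0&6\\0&0&0&0&8&0\\0&0&0&0&0&8\end{bmatrix}.
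\]
The common kernel of $C$ and $CA^\top$ is spanned by $z=(2,-2,1,-1,0,0)^\top$. Since $A^\top z=(1,-1,1,-1,0,0)^\top$ is not a multiple of $z$, the prior is observable for every $T\ge2$.

Let $w=(1,1,\frac12,\frac12,\frac32,\frac32)^\top$. Take $w_t=w$ for $t\ge1$, $u_t=w_t\oslash Aw$ for $t<T$, and $u_T=w$. Each $\log u_t$ is in the range of $C^\top$, and \eqref{eq:tilt} gives $B_t=B$. Since $B^\top z=z/2$, the flows generated by $B$ from
\[
\mu_0=(4,0,2,0,1,1)^\top\qquad\text{and}\qquad\mu'_0=(0,4,0,2,1,1)^\top
\]
have the same readings at all times. These readings are regular, because the average of the two flows has positive marginals. By Lemma~\ref{lem:dual}(b), both flows are optimal at every horizon. One finds pipes $1$ and $3$ initially contaminated and pipes $2$ and $4$ clean. The other finds the opposite.
\end{example}

\subsection{Discussion}

Our results are consistent with those of \cite{source}, whose sensors fall under case (i) of Theorem~\ref{thm:class}. They show that its guarantee depends on the form of the sensors, and that a layout with composite samples cannot in general be certified by its observability matrix.

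Like that guarantee, determinacy concerns all regular data. We make no claim that non-uniqueness occurs for typical data. The counterexamples in Theorem~\ref{thm:class} are in general time-varying. The priors in Section~\ref{sec:complex} are dense, and we have not shown that the lower bounds persist for priors arising from pipe flows.

\section{Conclusion}\label{sec:concl}

We have found all linear sensors for which observability of the prior guarantees a unique Schr\"odinger bridge for regular data. With point and pair sensors, uniqueness for all regular data is coNP-hard to decide at horizon two, and it is undecidable whether some horizon achieves it. It remains open whether the latter question is decidable with a single pair sensor, or for acyclic pipe networks.

\appendix
\section{Proof of necessity in Theorem~\ref{thm:class}}\label{app:class}

Assume that $K$ is of none of the types (i)--(iii), and let $V=K^\perp$ be the range of $C^\top$. We first construct unobservable dynamics $B$, and then recover an observable prior from them.

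Let $B$ be a sequence of stochastic matrices and $0\ne z_0\in\ker\Ob(B)$. Put $z_{t+1}=B_t^\top z_t$. Write $\mathbb E_i$ for expectation under the chain $(X_t)$ with transitions $B$ and $X_0=i$. For $\lambda=(\lambda_0,\dots,\lambda_T)$, define
\[
S_\lambda=\sum_{t=0}^T(C^\top\lambda_t)_{X_t},\qquad Q(\lambda)=\sum_i(z_0)_i\,\mathbb E_i[S_\lambda^2].
\]
Fix $v\in V$, and choose $\lambda$ linearly in $l\in\R^{T+1}$ so that $C^\top\lambda_t=l_tv$. The Markov property gives
\begin{equation}\label{eq:Q}
Q=\sum_tl_t^2\,z_t^\top(v\odot v)+2\sum_{s<t}l_sl_t\,(z_s\odot v)^\top B_s\cdots B_{t-1}v.
\end{equation}
We call $Q$ \emph{$n$-indefinite} if it is positive definite on one $n$-dimensional subspace and negative definite on another. This property is preserved by small perturbations.

\begin{lemma}\label{lem:untilt}
If $\ker\Ob(B)=\Span\{z_0\}$ and $Q$ is $n$-indefinite, then $B$ is a tilt of an observable prior.
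\end{lemma}

\begin{proof}
Let $H(\lambda)=(\mathbb E_i[e^{S_\lambda}]-1)_{i=1}^n$. Then $H(0)=0$, and $H'(0)=\Ob(B)^\top$ has range $z_0^\perp$. Its kernel has codimension $n-1$, so it contains a vector with $Q>0$ and a vector with $Q<0$. The form $Q$ is nondegenerate and indefinite on the plane they span. This plane therefore contains a point $\lambda^\circ$ at which $Q$ vanishes and its derivative along the plane does not.

Let $\Pi$ be the orthogonal projection onto $z_0^\perp$. The map
\[
\Phi(\tau,\lambda)=\big(\tau^{-1}\Pi H(\tau\lambda),\ 2\tau^{-2}z_0^\top H(\tau\lambda)\big)\in z_0^\perp\times\R
\]
extends analytically to $\tau=0$, where it equals $(H'(0)\lambda,Q(\lambda))$. It vanishes at $(0,\lambda^\circ)$, and its derivative in $\lambda$ is surjective there. By the implicit function theorem, for small $\tau\ne0$ there is a zero $\lambda$ of $\Phi(\tau,\cdot)$ with surjective derivative. Then $\lambda^*=\tau\lambda$ satisfies $H(\lambda^*)=0$ and $\rank H'(\lambda^*)=n$.

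Set $u_t=\exp(C^\top\lambda_t^*)$, $w_T=u_T$ and $w_t=u_t\odot B_tw_{t+1}$. Then $w_0=\one+H(\lambda^*)=\one$. Hence $A_t=\diag(u_t\oslash w_t)B_t\diag(w_{t+1})$ is a stochastic tilt of $B$, and $B$ is a tilt of $A$. From each initial state, the path law of $A$ has density $e^{S_{\lambda^*}}$ with respect to that of $B$. Differentiating $H$ therefore gives $H'(\lambda^*)=\Ob(A)^\top$, so $(A,C)$ is observable.
\end{proof}

\begin{lemma}\label{lem:generic}
Suppose that $B$ is positive, $T\ge n-1$ and all $z_t$ are nonzero. Then an arbitrarily small perturbation of $B$, still positive and stochastic and with the same trajectory $z_t$, has unobservable subspace $\Span\{z_0\}$.
\end{lemma}

\begin{proof}
Consider the affine space of real sequences $\tilde B$ with $\tilde B_t\one=\one$ and $\tilde B_t^\top z_t=z_{t+1}$. On this space, $z_0\in\ker\Ob(\tilde B)$. It suffices to find one element with $\rank\Ob(\tilde B)=n-1$, since a minor that is nonzero at one point is nonzero on a dense set.

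We choose invertible matrices $\tilde B_t$ successively. Put $W_0=K$ and $W_{t+1}=K\cap\tilde B_t^\top W_t$, so that $z_t\in W_t$. The vectors $z_t$ and $z_{t+1}$ are nonzero and have equal sums. Hence there is an invertible $P$ with $\one^\top P=\one^\top$ and $Pz_t=z_{t+1}$. Take $\tilde B_t^\top=P$, unless $\dim W_t\ge2$ and $PW_t\subseteq K$.

In that case, choose $y\notin K$ with $\one^\top y=0$. Such a vector exists because $K$ is neither $\R^n$ nor $\one^\perp$. Choose also $0\ne x\in W_t$ orthogonal to $z_t$, and take $\tilde B_t^\top=P+\tau yx^\top$ with $\tau\ne0$ small. Then $\tilde B_t^\top x\notin K$.

In this way $\dim W_t$ decreases at each step until it equals one. By invertibility, $\dim\ker\Ob(\tilde B)=\dim W_T=1$.
\end{proof}

It remains to construct $B$ with $Q$ $n$-indefinite. Let $K_0=K\cap\one^\perp$. There are three cases.

\emph{Case 1: some $v\in V$ is nonconstant on the support of some $y\in K_0$.} The vectors $y$ and $y\odot v$ are linearly independent, and both have sum zero. Choose vectors $a,a',y'$ with
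\[
y^\top a=(y\odot v)^\top a'=1,\qquad y^\top a'=(y\odot v)^\top a=0,\qquad\one^\top y'=0,\qquad v^\top y'=1.
\]
Let $T=2n-1$, and let $\chi_t$ equal one for even $t$ and zero for odd $t$. For small $\eps>0$, the matrices
\[
B_t=\tfrac1n\one\one^\top-\eps\,ay^\top+\eps\chi_t\,a'y'^\top
\]
are positive and stochastic. We have $y^\top B_t=-\eps y^\top$, so we may take $z_t=(-\eps)^ty$. Also $(y\odot v)^\top B_t=\eps\chi_ty'^\top$, and $y'^\top B_t$ is a multiple of $y^\top$ for odd $t$. Since $y^\top v=0$, formula \eqref{eq:Q} becomes
\[
Q=\sum_{s=0,2,\dots,2n-2}\eps^s\big(q\,l_s^2+2\eps\,l_sl_{s+1}-\eps q\,l_{s+1}^2\big),\qquad q=y^\top(v\odot v).
\]
Each of the $n$ forms in parentheses has determinant $-\eps q^2-\eps^2<0$. Thus $Q$ is $n$-indefinite.

\emph{Case 2: $K_0\ne\{0\}$ and Case 1 does not hold.} Let $U$ be the union of the supports of the vectors in $K_0$. It is the support of one such vector, so every $v\in V$ is constant on $U$. Hence $K_0=\R^U_0$, with $|U|\ge2$. As (ii) fails, $K=K_0+\Span\{\zeta\}$ with $\one^\top\zeta=1$. As (i) fails, $\theta:=\zeta_j\ne0$ for some $j\notin U$. The vector $v=e_j-\theta\one$ is orthogonal to $K$, so it lies in $V$.

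Let $T=3n-1$. Put $q_t=9/10$ if $t\equiv2\pmod3$, and $q_t=1/10$ otherwise. Choose positive probability vectors $\pi_t$ with $(\pi_t)_j=q_{t+1}$, and distinct $i,i'\in U$. Define
\[
z_t=\zeta+\eps^{t-T}(e_i-e_{i'})\in K,\qquad B_t=\one\pi_t^\top+\frac{e_i(z_{t+1}-\pi_t)^\top}{(z_t)_i}.
\]
Then $B_t\one=\one$ and $B_t^\top z_t=z_{t+1}$. Moreover $B_t=\one\pi_t^\top+O(\eps)$, so $B$ is positive for small $\eps>0$. Using $z_s\odot v=\theta(e_j-z_s)$ and $z_t^\top v=0$ in \eqref{eq:Q}, we obtain
\[
\lim_{\eps\to0}Q/\theta=\sum_tl_t^2+2\sum_{s<t}q_t\,l_sl_t-\theta\Big(\sum_tl_t\Big)^2.
\]
Divide the times $0,\dots,T$ into $n$ consecutive triples. Vectors of sum zero supported on different triples are orthogonal for the limiting form. On each triple, this form takes the value $9/5$ at $(1,-1,0)$ and the value $-1$ at $(1,1,-2)$. Thus $Q$ is $n$-indefinite for small $\eps$.

\emph{Case 3: $K_0=\{0\}$.} As (i) fails, $K\ne\{0\}$, so $K=\Span\{z\}$ with $\one^\top z\ne0$. As (iii) fails, $z$ has at least two positive and two negative entries. Write $z=z^+-z^-$ for its decomposition into positive and negative parts, and let $T=n-1$. Let row $i$ of each $B_t$ be $z^+/\|z^+\|_1$, $z^-/\|z^-\|_1$ or $e_i$, according as $z_i$ is positive, negative or zero. Then $B_t$ has no zero column, $B_t^\top z=z$, and $\ker\Ob(B)=\Span\{z\}$.

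There is a nonzero $v\in V=z^\perp$ supported in $\supp z^+$. It satisfies $B_tv=0$, so \eqref{eq:Q} reduces to the positive definite form $z^\top(v\odot v)\sum_tl_t^2$. A vector $v$ supported in $\supp z^-$ gives a negative definite form in the same way. Thus $Q$ is $n$-indefinite.

In Cases 1 and 2, Lemma~\ref{lem:generic} lets us assume that $\ker\Ob(B)=\Span\{z_0\}$, with $Q$ still $n$-indefinite. In all three cases, Lemma~\ref{lem:untilt} then gives an observable prior $A$ with the same supports as $B$, and Lemma~\ref{lem:dual}(b) gives regular data with infinitely many minimizers. If $\rank C\le n-2$, then $K_0\ne\{0\}$, so Case 1 or 2 applies and $A$ is positive. \qed

\section{Proof of Lemma~\ref{lem:tm}}\label{app:tm}

We use a tape encoding of the kind found in \cite{kcg,bbkt}. Let the alphabet be $\{0,\dots,S-1\}$. The injective maps $\varphi_\sigma(x)=(2\sigma+x)/(2S)$, one for each symbol $\sigma$, send $[0,1]$ onto disjoint closed subintervals of $[0,1]$. Encode an infinite word $\sigma_0\sigma_1\cdots$ by $\sum_i2\sigma_i(2S)^{-i-1}\in[0,1]$. Prepending $\sigma$ then corresponds to applying $\varphi_\sigma$.

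Represent the states of the machine by distinct rationals in $[0,1]$. A configuration becomes a point of $[0,1]^3$, consisting of the state, the left half-tape read outward, and the right half-tape beginning at the head. Consider an instruction that reads $\sigma$ in state $q$, writes $\sigma'$ and enters state $q'$. If it moves right, associate with it the transitions
\[
(q,\ x,\ \varphi_\sigma(x'))\longmapsto(q',\ \varphi_{\sigma'}(x),\ x'),\qquad x,x'\in[0,1].
\]
If it moves left, associate with it, for each symbol $\tau$, the transitions
\[
(q,\ \varphi_\tau(x),\ \varphi_\sigma(x'))\longmapsto(q',\ x,\ \varphi_\tau(\varphi_{\sigma'}(x'))),\qquad x,x'\in[0,1].
\]
If it does not move, use $(q,x,\varphi_\sigma(x'))\mapsto(q',x,\varphi_{\sigma'}(x'))$. Each family is a rational polytope in $[0,1]^3\times[0,1]^3$. Call these polytopes $P_1,\dots,P_J$.

The machine is immortal if and only if some infinite sequence in $[0,1]^3$ has every consecutive pair in $\bigcup_eP_e$. An infinite run gives such a sequence by encoding. For the converse, decode any $x\in[0,1]$ as follows. While $x$ is in the image of some $\varphi_\sigma$, output $\sigma$ and replace $x$ by $\varphi_\sigma^{-1}(x)$. If this stops, continue the word with zeros. The word of $\varphi_\sigma(x)$ is always $\sigma$ followed by the word of $x$. Every transition above therefore decodes to one step of the machine.

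Let $d=3+J$, and write $\eta=(\alpha,b)\in[0,1]^3\times[0,1]^J$ and $\eta'=(\alpha',b')$. Describe each $P_e$ by finitely many rational affine inequalities $h\ge0$, scaled so that $|h|\le1$ on $[0,1]^6$. Impose
\begin{equation}\label{eq:mip}
b\in\{0,1\}^J,\qquad\sum_eb_e-1\ge0,\qquad h(\alpha,\alpha')+1-b_e\ge0\quad\text{for each $e$ and each inequality $h$ of }P_e.
\end{equation}
These conditions hold for some $b$ exactly when $(\alpha,\alpha')\in\bigcup_eP_e$.

The list $\ell_1,\dots,\ell_m$ consists of the functions $-3b_e$ and $3b_e-3$ for each $e$, and the left sides of the inequalities in \eqref{eq:mip}, the latter scaled to have modulus at most one on $[0,1]^{2d}$. If \eqref{eq:mip} holds, every $\ell_j$ is nonnegative or equals $-3$. This proves (a). Conversely, suppose that no $\ell_j$ lies in $(-2,0)$. Then $b_e\notin(0,2/3)\cup(1/3,1)$, so $b_e\in\{0,1\}$. The scaled left sides lie in $[-1,1]$, so they are nonnegative. Hence \eqref{eq:mip} holds, which proves (b). \qed

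\end{document}
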